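# LINEAR COVARIATES WITH INTERACTIONS OF EVERY ORDER: A PINSKER THEOREM WITH CONSTANT 2/π

Claude

*Autonomous unpublished manuscript*

We study a bounded regression function that is linear in each of its $d$ covariates separately, with no sparsity and no limit on the order of interaction. Consistent estimation from $n$ observations is possible exactly when $\log d=o(\log n)$. Throughout this range we find the minimax risk with its exact constant. It equals Pinsker's bound for the natural ellipsoid containing the class, after the squared radius of the ellipsoid is multiplied by $2/\pi$. Linear smoothers attain only the bound for the full ellipsoid. Under the uniform design they are asymptotically minimax if and only if $d\le(2+o(1))\log n/\log12$. The proof constructs a large convex set of high degree polynomials whose $L^1$ norms obey the Gaussian bound.

*Key words and phrases.* Interactions, linear covariates, minimax risk, Pinsker's bound.

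## 1. Introduction

The GRID method of Giordano, Lahiri and Parrella (2020) labels a relevant covariate *linear* when $\partial^2m/\partial x_j^2\equiv0$, where $m$ is the regression function. Such covariates may still interact, as in the term $X_4X_5X_6$ of their leading example. Their estimation theorem requires the relevant covariates to fall into noninteracting groups of bounded size. A group of linear covariates then contributes $O(1/n)$ to the risk.

We ask what the label is worth by itself. Suppose that every covariate is known to be linear and that $m$ is bounded, while every interaction may be present. How well can $m$ be estimated?

The closest result that we know is due to Chen et al. (2024, Theorem 1.3 and Lemma 3.4). They observe that such functions lie in an ellipsoid, and use the low degree method of Linial, Mansour and Nisan (1993) to reach error $\epsilon$ with $d^{O(\log(1/\epsilon))}$ observations. Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023) treat bounded functions of exactly or nearly bounded degree, sampled at the vertices of the cube. These works do not give exact risk constants. Exact constants are known for ellipsoids, from Pinsker (1980) and, for kernel classes in growing dimension, from Lu et al. (2024). Linear estimators are asymptotically optimal there. Our class is a ball in the supremum norm, and it behaves differently.

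After centering the cube, the model is
$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
with $m$ in
$$\mathcal M=\{m:[-1,1]^d\to[-1,1]\ :\ \partial^2m/\partial x_j^2\equiv0\text{ for all }j\}.$$
Let $\mathcal R_n=\inf_{\hat m}\sup_{m\in\mathcal M}E\|\hat m-m\|_X^2$, where $\|\cdot\|_X$ is the $L^2$ norm under the design. Let $\mathcal R_n^{\rm lin}$ be the same infimum over estimators linear in $Y_1,\dots,Y_n$, such as local linear estimators with nonrandom bandwidths. For the uniform design, our findings are as follows.

(a) $\mathcal R_n\to0$ if and only if $\log d=o(\log n)$.

(b) Along every such sequence of dimensions,
$$\mathcal R_n\sim\min_{\lambda\ge0}\Big\{\frac2\pi\lambda^2+\frac{\sigma^2}n\sum_{q=0}^d\binom dq(1-\lambda3^{q/2})_+^2\Big\}.$$

(c) The same formula with $1$ in place of $2/\pi$ gives $\mathcal R_n^{\rm lin}$.

The constant $2/\pi$ is familiar from clipped Gaussian noise (Van Vleck and Middleton (1966)), which suggests our least favorable prior. It also bounds the weight at order one of a bounded function with small influences (Khot et al. (2007)). We need a bound of this kind at orders that tend to infinity, possibly in proportion to $d$, and for *all* bounded functions once an estimable part is removed.

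Section 2 presents the main idea, Section 3 the estimator and Section 4 the theorem. All proofs are in the Appendix.

## 2. Background and motivation

The covariates are independent and symmetric, with common variance $\rho$. For the uniform design, $\rho=1/3$. Write $x^S=\prod_{j\in S}x_j$ and
$$s=\sigma^2/n,\qquad D_q=\binom dq,\qquad \bar D_q=\sum_{i\le q}D_i .$$

**2.1. The vertex representation.** A function on $\{-1,1\}^d$ has an expansion $F=\sum_SF_Sz^S$. Its part of order $q$ is $F^{=q}=\sum_{|S|=q}F_Sz^S$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the uniform law on the vertices.

A function that is linear in each covariate is determined by its restriction $f$ to the vertices, and it takes its extreme values there. Hence $\mathcal M$ consists of the functions $m=\sum f_Sx^S$ with $\|f\|_\infty\le1$, and
$$\|m\|_X^2=\sum_S\rho^{|S|}f_S^2 .$$
In particular, $\mathcal M$ lies in the ellipsoid $\sum f_S^2\le1$. It contains the endpoints $\pm x^S$ of all the axes.

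**2.2. Pinsker's bound.** For the ellipsoid $\sum f_S^2\le c$, Pinsker's bound is
$$\mathcal P(c)=\min_{\lambda\ge0}\Big\{c\lambda^2+s\sum_qD_q(1-\lambda\rho^{-q/2})_+^2\Big\}.\tag{2.1}$$
At the minimizer $\lambda>0$, put $w_q=(1-\lambda\rho^{-q/2})_+$ and $v_q=s\rho^{-q}w_q/(1-w_q)$. Differentiation in $\lambda$ gives
$$\sum_qD_qv_q=c,\qquad \mathcal P(c)=s\sum_qD_qw_q.\tag{2.2}$$
Define the *critical order* by
$$k=\max\{q\ge0:\tau_q\le1\},\qquad \tau_q=s\rho^{-q}\bar D_q,\tag{2.3}$$
where $q>d$ is allowed. Since $\bar D_q\le(d+1)^q$, we have $k\to\infty$ whenever $\log d=o(\log n)$.

**2.3. The main idea.** If $R$ satisfies $\|R\|_2^2\le\langle f,R\rangle$, then boundedness of $f$ gives $\|R\|_2^2\le\|R\|_1$. If the values of $R$ also follow a mixture of centered normal laws, then $\|R\|_1\le\sqrt{2/\pi}\,\|R\|_2$, and so $\|R\|_2^2\le2/\pi$.

We shall arrange both properties for the residual of a preliminary fit. This requires a convex constraint that forces the Gaussian bound and that the sampling noise satisfies, even when the noise is much larger than the signal.

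Fix an integer $L\ge2$. Let $\mathcal H$ be the span of the $z^S$ in the *band* $k-L\le|S|\le k+L$. Let $\Gamma\in\mathcal H$ have independent $N(0,1/\dim\mathcal H)$ coefficients.

**PROPOSITION 1.** *Suppose that $k\to\infty$ and $k/d\to\beta\in[0,1/2)$, and fix $\epsilon>0$. For all large $n$ there is a seminorm $\mathcal N$ on $\mathcal H$ such that*

(i) $E\,\mathcal N(\Gamma)\le\epsilon\,(k/d)^{L+1}$;

(ii) $\|F\|_1\le\sqrt{2/\pi}\,\|F\|_2+\epsilon$ *whenever $\|F\|_2\le1$ and $\mathcal N(F)\le1$.*

The seminorm is given by (A.2) when $\beta=0$ and by (A.3) when $\beta>0$.

## 3. The estimator

Split the sample into parts of sizes $n_1=\lfloor n/L\rfloor$ and $n_2=n-n_1$.

**3.1. Extracting the structured part.** From the first part, compute
$$\tilde f_S=\frac{\rho^{-|S|}}{n_1}\sum_{t\le n_1}Y_tX_t^S .$$
Let $\tilde F\in\mathcal H$ have these coefficients on the band. With $\mathcal N$ from Proposition 1, solve the convex problem
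$$\hat F=\arg\min\{\|F\|_2:\ F\in\mathcal H,\ \mathcal N(\tilde F-F)\le1/2\}.\tag{3.1}$$
Replace $\hat F$ by zero if $\|\hat F\|_2>1$.

**3.2. Shrinking towards it.** Put $\tilde m=\sum_{|S|\le L}\tilde f_Sx^S$ and
$$\check f_S=\tilde f_S1\{|S|\le L\}+\frac{\rho^{-|S|}}{n_2}\sum_{t>n_1}\{Y_t-\tilde m(X_t)\}X_t^S .$$
Take the weights $w_q$ for $c=2/\pi$. The estimator is $\hat m=\sum\hat f_Sx^S$, where
$$\hat f_S=\begin{cases}\check f_S&\text{below the band},\\ w_{|S|}\check f_S+(1-w_{|S|})\hat F_S&\text{on the band},\\ 0&\text{above the band}.\end{cases}\tag{3.2}$$
When $\liminf k/d\ge1/2$, step (3.1) is unnecessary. We then use $\hat f_S=w_{|S|}\check f_S$ for all $S$, with the weights for $c=1$.

## 4. Theoretical properties

**4.1. Assumptions.**

A1. The $X_{tj}$ are i.i.d. with a fixed symmetric law on $(-1,1)$ and variance $\rho>0$.

A2. The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the covariates, with $\sigma>0$ fixed.

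Assumption A1 includes the uniform design used for GRID.

**4.2. The minimax risk.**

**THEOREM 1.** *Assume A1 and A2, and let $d=d_n\ge1$ be any sequence.*

(a) (CONSISTENCY). *$\mathcal R_n\to0$ if and only if $\log d=o(\log n)$.*

(b) (EXACT RISK). *If $\log d=o(\log n)$, then*
$$\mathcal R_n\sim\mathcal P(2/\pi)\qquad\text{and}\qquad\mathcal R_n^{\rm lin}\sim\mathcal P(1).$$

(c) (OPTIMALITY OF LINEAR SMOOTHERS). *If $\log d=o(\log n)$, then $\mathcal R_n^{\rm lin}\sim\mathcal R_n$ if and only if*
$$\limsup\frac d{\log n}\le\frac1{\log(2/\sqrt\rho)} .$$

REMARK 4.1. If $\tau_k\to0$ and $\tau_{k+1}\to\infty$ in part (b), the proof of Lemma 1 gives $\mathcal R_n\sim(2/\pi)\rho^{k+1}$ and $\mathcal R_n^{\rm lin}\sim\rho^{k+1}$. Linear smoothers then lose the full factor $\pi/2$. The theorem also covers the transitions between these plateaus, and the case $d\asymp\log n$, in which many orders contribute at once.

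REMARK 4.2. The estimator uses $\sigma$ and $\rho$. The proof is partly by compactness and gives no rate for the relative error. We make no claim about the cost of computing (3.1).

## APPENDIX: PROOFS

Except in the last paragraph of Section A.6, assume $\log d=o(\log n)$. By passing to subsequences, we may also assume $k/d\to\beta\in[0,\infty]$.

### A.1. The size of Pinsker's bound

**LEMMA 1.** *Fix $c>0$. Then $\mathcal P(c)\le(c+1)\rho^k$, and the following hold.*

(a) *If $\beta<1/2$, then $\lambda^2\asymp\mathcal P(c)\asymp\rho^k$. There is $\vartheta<1$ such that, for large $n$, $s\bar D_{k-i}\le\vartheta^i\rho^k$ for $0\le i\le k$.*

(b) *If $\beta\ge1/2$, then $\bar D_{k\pm L}\sim\bar D_k$ for each fixed $L$, and $\mathcal P(c)\sim s\bar D_k$.*

PROOF. Taking $\lambda^2=\rho^{k+1}$ in (2.1) gives $\mathcal P(c)\le c\rho^{k+1}+\tau_k\rho^k$. In particular, the minimizer satisfies $\lambda^2=O(\rho^k)$.

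In case (a), $D_{q-1}/D_q=q/(d-q+1)\le\vartheta<1$ for $q\le k+1$. This gives the bound on $s\bar D_{k-i}$. By (2.2),
$$c\ge D_{k+1}v_{k+1}\ge(1-\vartheta)\,\tau_{k+1}\frac{w_{k+1}}{1-w_{k+1}} .$$
Since $\tau_{k+1}>1$, the quantity $1-w_{k+1}$ is bounded away from zero. It is at most $\lambda\rho^{-(k+1)/2}$, which proves (a).

In case (b), the first claim is trivial for bounded $d$. For $d\to\infty$ and $(1/2-o(1))d\le q\le d$, we have $D_{q-i}\ge(1-o(1))D_q$ for each fixed $i$. Hence $D_q=o(\bar D_q)$, and the first claim follows. Taking $\lambda^2=\rho^{k+L+1}$ gives $\mathcal P(c)\le c\rho^Ls\bar D_{k+1}+s\bar D_{k+L}$. Conversely, $\mathcal P(c)\ge s\bar D_{k-L}w_{k-L}$, and $w_{k-L}\ge1-C\rho^{L/2}$. Let $L\to\infty$. ∎

### A.2. Polynomials of bounded degree

For $F$ homogeneous of order $q$, let $A_u(F)$ be the matrix with rows indexed by sets $T$ of size $u$ and columns by sets $U$ of size $q-u$. Its entry is $F_{T\cup U}$ if $T\cap U=\emptyset$, and zero otherwise. Its operator norm is
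$$\|A_u(F)\|=\max\langle F,PP'\rangle,\tag{A.1}$$
the maximum being over homogeneous $P,P'$ of unit norm and orders $u$ and $q-u$. For an integer $\ell\ge2$ and any $F$, define
$$a_\ell(F)=\max\{\|A_u(F^{=q})\|:\ \ell\le u\le q-\ell\}.$$

**LEMMA 2.** *Given $\ell$, $K$ and $\epsilon>0$, there is $C$, independent of the number of variables, such that every $F$ with orders in $[3\ell,K]$ satisfies*
$$\|F\|_1\le(\sqrt{2/\pi}+\epsilon)\|F\|_2+C\,a_\ell(F).$$

Steps 1 and 2 below are a version of the decomposition of polynomials into nearly Gaussian ones due to De and Servedio (2014); see also Herry, Malicet and Poly (2024). The eigenfunction calculation is in the spirit of Ledoux (2012).

PROOF. If the lemma fails, there are $F_n$ with $\|F_n\|_2=1$, $a_\ell(F_n)\to0$ and $\|F_n\|_1\ge\sqrt{2/\pi}+\epsilon$. Take limits along a free ultrafilter. Let $\mathcal W_q$ be the Hilbert space of $L^2$-bounded sequences of polynomials of degree at most $q$, modulo null sequences.

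Bonami's inequality states that $\|P\|_r\le(r-1)^{q/2}\|P\|_2$ for degree at most $q$ and $r\ge2$ (O'Donnell (2014), Theorem 9.21). Thus multiplication $\mathcal W_p\times\mathcal W_q\to\mathcal W_{p+q}$ is continuous.

Call a homogeneous sequence $V$ of order $q\ge1$ *flat* if $\max_j\|\partial_jV\|_2\to0$ and $\|A_u(V)\|\to0$ for $1\le u<q$. For $q\ge2$ the second condition implies the first, because $\|\partial_jV\|_2$ is the norm of a row of $A_1(V)$. A *generator* is either a flat sequence or a sequence of single coordinates $z_{j_n}$, the latter having order one.

*Step 1. Products of generators of total order at most $q$ span a dense subspace of $\mathcal W_q$.*

Use induction on $q$, the case $q=0$ being trivial. An element $P$ orthogonal to all these products is orthogonal to $\mathcal W_{q-1}$, so it is homogeneous of order $q$. If $q=1$, orthogonality to the coordinate with the largest coefficient shows that $P$ is flat. If $q\ge2$, it is flat by (A.1), the induction hypothesis and continuity of multiplication. So $P$ is itself a generator, and $P=0$.

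*Step 2. The joint law of finitely many generators.*

We may take the coordinates among them to be distinct. Deleting terms involving those coordinates changes a flat sequence by a null sequence. Flat sequences of a given order form a linear space. We may therefore take the flat generators $V_1,\dots,V_r$, of orders $q_1,\dots,q_r$, to be orthonormal and free of the chosen coordinates.

For two of them, $V$ and $V'$,
$$\sum_j\partial_jV\,\partial_jV'=\sum_{S,S'}|S\cap S'|\,V_SV'_{S'}\,z^{S\triangle S'}.$$
Consider the terms with $|S\cap S'|=u\ge1$. Each coefficient of their sum collects boundedly many entries of $A_u(V)^\top A_u(V')$, and no entry is used twice. Their norm is thus at most a constant times the Frobenius norm of that matrix. By flatness, this tends to zero unless both orders equal $u$. Consequently $\sum_j\partial_jV_i\,\partial_jV_l=q_i1\{i=l\}$, modulo null sequences.

The operator $\mathcal L=\sum_jz_j\partial_j$ multiplies the part of order $q$ by $q$. Flipping $z_j$ changes the vector $\mathbf V=(V_1,\dots,V_r)$ by $-2z_j\partial_j\mathbf V$. For a polynomial $h$, Taylor's formula therefore gives
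$$\mathcal L\,h(\mathbf V)=\frac12\sum_j\{h(\mathbf V)-h(\mathbf V-2z_j\partial_j\mathbf V)\}=\sum_iq_i\{V_i\,h_i(\mathbf V)-h_{ii}(\mathbf V)\}$$
modulo null sequences, where subscripts on $h$ denote derivatives. Indeed, by Bonami's inequality the Taylor remainder has norm at most $C\sum_{i,j}\|\partial_jV_i\|_2^3$. This tends to zero because $\sum_j\|\partial_jV_i\|_2^2=q_i\|V_i\|_2^2$.

It follows that the normalized Hermite product $H_\alpha(\mathbf V)$ is homogeneous of order $\sum q_i\alpha_i$. Its limiting mean is thus zero for $\alpha\ne0$. By the method of moments, $\mathbf V$ is asymptotically standard normal, and it is independent of the chosen coordinates. The products $z^TH_\alpha(\mathbf V)$, with $T$ a set of those coordinates, are homogeneous and orthonormal.

*Step 3. Conclusion.*

By Step 1, $F=(F_n)$ is arbitrarily close to its projection $F'$ on finitely many such products. If $z^TH_\alpha(\mathbf V)$ has order $q$, its coefficient is a multiple of $\langle F^{=q},z^T\mathbf V^\alpha\rangle$. This vanishes when $q<3\ell$. By (A.1), it also vanishes when the factors of $z^T\mathbf V^\alpha$ can be split into two groups, each of total order at least $\ell$.

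For $q\ge3\ell$, such a split exists unless some factor has order greater than $q-\ell$. To see this, isolate a factor of order in $[\ell,q-\ell]$ if there is one. Otherwise all orders are below $\ell$, and some partial sum lies in $[\ell,2\ell]$.

Hence $F'=\sum_iV_iP_i$, where these $V_i$ have order greater than $2\ell$ and the $P_i$ involve only generators of order below $\ell$. In the limit, $F'$ is centered normal conditionally on the $P_i$. Thus $\lim\|F'\|_1\le\sqrt{2/\pi}\,\lim\|F'\|_2\le\sqrt{2/\pi}$, which is a contradiction. ∎

### A.3. Proof of Proposition 1

**The case $\beta=0$.** A random restriction reduces the problem to bounded degree. Put $\ell=2L+4$, take an integer $M\ge6\ell$, and let $b=\lceil Md/k\rceil$. Then $b\to\infty$, and $b\le d$ for large $n$.

Choose a uniformly random set $B$ of $b$ coordinates, and fix the others at uniformly random signs $y$. Let $F_{B,y}$ be the resulting function of $z_B$, and let $F^*_{B,y}$ be its part with orders in $[3\ell,2M]$. Then
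$$E\|F_{B,y}-F^*_{B,y}\|_2^2=\sum_SF_S^2\,P(|S\cap B|\notin[3\ell,2M]).$$
On the band, $|S\cap B|$ is hypergeometric, with mean tending to $M$ and variance at most its mean. By Chebyshev's inequality, we can fix $M$ so that the right side is at most $\epsilon^2\|F\|_2^2/9$ for large $n$.

Take $C$ from Lemma 2, with $K=2M$ and tolerance $\epsilon/3$. Define
$$\mathcal N(F)=\frac{3C}\epsilon\,E_{B,y}\,a_\ell(F^*_{B,y}).\tag{A.2}$$
Since $\|F\|_1=E\|F_{B,y}\|_1$ and $E\|F^*_{B,y}\|_2\le\|F\|_2$, averaging Lemma 2 proves (ii).

Given $(B,y)$, the coefficients of $\Gamma_{B,y}$ of order $q$ are independent centered normal variables. Their common variance is at most $\binom bq^{-1}$. For unit vectors $e,e'$, the variable $e^\top A_u(\Gamma_{B,y}^{=q})e'$ is therefore normal with variance at most $2^q\binom bq^{-1}$. Maximizing over $1/4$-nets of the two spheres gives, for $\ell\le u\le q-\ell$ and $q\le2M$,
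$$E\|A_u(\Gamma^{=q}_{B,y})\|\le C_M\bigg\{\frac{\binom bu+\binom b{q-u}}{\binom bq}\bigg\}^{1/2}=O(b^{-\ell/2}).$$
Thus $E\,\mathcal N(\Gamma)=O((k/d)^{L+2})$, which proves (i).

**The case $0<\beta<1/2$.** Here a restriction to bounded degree would leave only boundedly many variables, so a different argument is needed.

Put $\mu=1-2\beta\in(0,1)$, and let $M$ be a fixed integer, to be chosen below. Take $z$ uniform on the vertices and independent uniform indices $j_1,\dots,j_M$. Let $\phi_i$ be the operator that flips coordinate $j_i$. For $U\subset\{1,\dots,M\}$, define
$$F^U=\mu^{M-|U|}\prod_{i\in U}(\phi_i-\mu)F(z),\qquad p_U=(1-\mu^2)^{|U|}\mu^{2(M-|U|)}.$$
The sum $\sum_UF^U=\phi_1\cdots\phi_MF(z)$ has the law of $F(z)$, and $\sum_Up_U=1$. Also $\phi_iz^S=-z^S$ with probability $|S|/d\to\beta$, and $\phi_iz^S=z^S$ otherwise. Hence $E(F^U)^2=(p_U+o(1))\|F\|_2^2$, uniformly on $\mathcal H$.

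For $U\ne\emptyset$, let
$$\|F^U\|_\square=\sup\Big|E\,F^U\prod_{i\in U}h_i\Big|.$$
The supremum is over complex functions $h_i$ of $(z,j_1,\dots,j_M)$ such that $|h_i|\le1$ and $h_i$ does not depend on $j_i$. Define
$$\mathcal N(F)=\max\Big\{\Big(\frac1{C_0}\sum_U\frac{E(F^U)^4}{p_U}\Big)^{1/4},\ \frac1{\delta_n}\sum_{U\ne\emptyset}\|F^U\|_\square\Big\}.\tag{A.3}$$
Choose $C_0$, independently of $M$, so that $(3/C_0)^{1/4}<\epsilon\beta^{L+1}$. The sequence $\delta_n\to0$ is chosen next.

*Proof of (i).* The covariance of $\Gamma$ at two vertices at fixed Hamming distance $r$ tends to $\mu^r$. Given $z$ and distinct indices, $\Gamma^U$ is therefore normal with variance $p_U+o(1)$. Coinciding indices have probability $o(1)$, and all variances are bounded. So the first term of (A.3) has expectation at most $(3/C_0)^{1/4}+o(1)$.

For the second term, take two independent copies $j_i^0,j_i^1$ of each index. One application of the Cauchy–Schwarz inequality for each $i\in U$ gives the box norm inequality (cf. Gowers (2007))
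$$\|F^U\|_\square^{2^{|U|}}\le E\prod_{\omega\in\{0,1\}^U}F^U\big(z,(j_i^{\omega_i})_{i\in U}\big).$$
For $F=\Gamma$ and distinct indices, the factors are jointly normal and centered. Their limiting covariances factor over coordinates, and a coordinate used in only one of two factors contributes $\mu-\mu=0$. The factors are thus asymptotically independent, and $E\|\Gamma^U\|_\square\to0$. Letting $\delta_n\to0$ slowly enough proves (i).

*Proof of (ii).* Consider any sequence with $\|F\|_2\le1$ and $\mathcal N(F)\le1$. We show that most of the $F^U$ are asymptotically martingale differences, and that their quadratic variation $Q=\sum_U(F^U)^2$ is almost known in advance.

Let a subscript $W$ denote a Hoeffding component in $j_1,\dots,j_M$, given $z$. The component $((F^U)^2)_W$ vanishes unless $W\subset U$. Moreover, $\sum_{U\supset W}p_U=(1-\mu^2)^{|W|}$. The Cauchy–Schwarz inequality therefore gives
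$$\sum_W(1-\mu^2)^{-|W|}EQ_W^2\le\sum_U\frac{E(F^U)^4}{p_U}\le C_0 .$$
Put $I=\{1,\dots,\lfloor\sqrt M\rfloor\}$ and $Q_0=E(Q\mid z,\ j_i:i\notin I)$. Then $EQ_0^2\le C_0$. Since $Q$ is symmetric in the indices,
$$E(Q-Q_0)^2\le\frac{|I|}M\sum_W|W|\,EQ_W^2\le C_\mu C_0M^{-1/2}.$$
The terms $F^U$ with $U\cap I=\emptyset$ have a sum of norm at most $\mu^{|I|}$. Their second moments add up to at most $\mu^{2|I|}+o(1)$.

List the remaining sets as $U_1,U_2,\dots$ in order of nondecreasing size. Along a subsequence, $(Q_0,F^{U_1},F^{U_2},\dots)$ converges in law to some $(Q_*,\xi_1,\xi_2,\dots)$.

Each of $Q_0,F^{U_1},\dots,F^{U_{l-1}}$ is free of at least one $j_i$ with $i\in U_l$. So any product of complex exponentials of these variables is a test function for $\|F^{U_l}\|_\square$, which tends to zero. By uniform integrability,
$$E(\xi_l\mid Q_*,\xi_1,\dots,\xi_{l-1})=0 .$$
Also $EQ_*=\lim\|F\|_2^2\le1$ and $E(\sum\xi_l)^2\le1$. Finally,
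$$\sum_lE\xi_l^4+E\Big|\sum_l\xi_l^2-Q_*\Big|\le C_0\max_Up_U+(C_\mu C_0)^{1/2}M^{-1/4}+\mu^{2|I|}=:e_M ,$$
and $e_M\to0$ as $M\to\infty$.

By McLeish (1974, Theorem 2.3), sums of martingale differences converge in law to $N(0,v)$ if the largest difference tends to zero in $L^2$ and the sum of squares tends to $v$ in probability. A subsequence argument gives the following uniform version. For all $\eta,K>0$ there is $\delta>0$ such that any martingale difference sequence with
$$\sum E\xi_l^4+E\Big|\sum\xi_l^2-v\Big|\le\delta\quad\text{for some }v\in[0,K]$$
satisfies $E|\sum\xi_l|\le\sqrt{2v/\pi}+\eta$.

Apply this conditionally on $Q_*$, with $v=Q_*$. The hypothesis fails with probability at most $1/K+e_M/\delta$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\limsup\|F\|_1\le\sqrt{2/\pi}\,\lim\|F\|_2+\eta+(1/K+e_M/\delta)^{1/2}+\mu^{|I|}.$$
Choose $\eta$ and $K$, and then $M$, so that the last three terms total less than $\epsilon$. These choices do not depend on the sequence $F$. This proves (ii) for all large $n$. ∎

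### A.4. The upper bounds

Let $f^\circ$ be the projection of $f$ on $\mathcal H$.

**LEMMA 3.** *Suppose $\beta<1/2$. For large $n$, every seminorm $\mathcal N$ on $\mathcal H$ and every $m\in\mathcal M$,*
$$E\,\mathcal N(\tilde F-f^\circ)\le C_L(d/k)^{L+1}\,E\,\mathcal N(\Gamma).$$

PROOF. Let $D=\dim\mathcal H$, and let $\Phi_t\in\mathcal H$ have coefficients $\rho^{-|S|}X_t^S$. Since $|m|\le1$, symmetrization and the contraction principle bound the left side by $C\,E\,\mathcal N(n_1^{-1}\sum g_t\Phi_t)$, where the $g_t$ are independent standard normal variables. Given the design, this sum is Gaussian with covariance at most $\Lambda I$, where $\Lambda=\|n_1^{-2}\sum\Phi_t\Phi_t^\top\|$. So the left side is at most $C(D\,E\Lambda)^{1/2}E\,\mathcal N(\Gamma)$.

For independent positive semidefinite $D\times D$ matrices $T_t$, Tropp (2016, Theorem 5.1) gives
$$E\Big\|\sum T_t\Big\|\le2\Big\|\sum ET_t\Big\|+C\log(2D)\,E\max_t\|T_t\| .$$
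Here $\|E\Phi_t\Phi_t^\top\|\le\rho^{-k-L}$. By Maclaurin's inequality, $\|\Phi_t\|_2^2\le\rho^{-2(k+L)}D(|X_t|^2/d)^{k-L}$.

Put $y=\rho^{-k-L}D/n_1$. Since $\tau_k\le1$ and $\bar D_{k+L}\le(2d/k)^L\bar D_k$, we have $y\le C_L(d/k)^L$. Moreover,
$$D\,E\Lambda\le2y+Cy^2d\,E\max_t(|X_t|^2/d)^{k-L}.$$
By A1, $Ee^{u(X_{11}^2-1)}\to0$ as $u\to\infty$. Chernoff's bound then gives $\gamma<1$ with $P(|X_1|^2>\gamma d)\le(\rho/4)^d$. Also $\tau_{k+1}>1$ implies $n\le\sigma^2(2/\rho)^d$. The expected maximum is therefore at most $\gamma^{k-L}+\sigma^22^{-d}=o(1/k)$. Hence $D\,E\Lambda\le C_L(d/k)^{2L+1}$. ∎

*The variance.* Given the first subsample, $\check f_S$ is unbiased for $f_S$. Weight the design by the density $\rho^{-|S|}(x^S)^2$. The coordinates remain independent and symmetric, with variances at most $\bar\rho=EX_{11}^4/\rho<1$. Therefore
$$\rho^{|S|}\operatorname{Var}(\check f_S\mid\text{first subsample})\le\frac1{n_2}\Big\{\sigma^2+\sum_{|T|\le L}(\tilde f_T-f_T)^2+\bar\rho^L\Big\}.$$
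The sum has expectation at most $(1+\sigma^2)\rho^{-L}\bar D_L/n_1=o(1)$. For large $n$, the right side thus has expectation at most $(1+\eta_L)s$, uniformly in $S$ and $m$, where $\eta_L\to0$ as $L\to\infty$.

*The linear estimator.* The estimator with coefficients $w_{|S|}\check f_S$ and $c=1$ is linear in the responses. Since $\rho^q(1-w_q)^2\le\lambda^2$, its risk is at most $\lambda^2+(1+\eta_L)s\sum D_qw_q^2$. So, for every $\beta$,
$$\mathcal R_n\le\mathcal R_n^{\rm lin}\le(1+o(1))\mathcal P(1).\tag{A.4}$$
When $\beta\ge1/2$, Lemma 1(b) gives $\mathcal P(1)\sim\mathcal P(2/\pi)$, and the upper bound on $\mathcal R_n$ follows.

*The nonlinear estimator.* Let $\beta<1/2$ and $R=f^\circ-\hat F$. By Lemma 3 and Proposition 1(i), $\mathcal N(\tilde F-f^\circ)\le1/2$ with probability at least $1-2C_L\epsilon$.

On this event, $f^\circ$ is feasible in (3.1). Hence the solution has norm at most one, and $\mathcal N(R)\le1$. The minimum norm property gives $\langle\hat F,R\rangle\ge0$, so
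$$\|R\|_2^2\le\langle f^\circ,R\rangle=\langle f,R\rangle\le\|R\|_1 .$$
In particular, $\|R\|_2\le1$. Proposition 1(ii) now gives $\|R\|_2^2\le\sqrt{2/\pi}\,\|R\|_2+\epsilon$, and thus $\|R\|_2^2\le2/\pi+2\epsilon$. Off the event, $\|R\|_2\le2$.

The conditional squared bias of (3.2) on the band is $\sum_q\rho^q(1-w_q)^2\|R^{=q}\|_2^2\le\lambda^2\|R\|_2^2$. The risk is therefore at most
$$\Big(\frac2\pi+C_L'\epsilon\Big)\lambda^2+(1+\eta_L)\,s\Big(\sum_qD_qw_q^2+\bar D_{k-L}\Big)+\rho^{k+L}.$$
Divide by $\mathcal P(2/\pi)$ and use Lemma 1(a). Letting $n\to\infty$, then $\epsilon\to0$, and then $L\to\infty$ gives $\mathcal R_n\le(1+o(1))\mathcal P(2/\pi)$.

### A.5. The lower bounds

Suppose that the data come from a regression function $\sum F_Sx^S$ with random coefficients. The mutual information then satisfies
$$2I(F;\text{data})\le\sum_S\log(1+\rho^{|S|}EF_S^2/s).\tag{A.5}$$
To see this, let $\Xi$ be the design matrix of the orthonormal functions $\rho^{-|S|/2}x^S$. Let $\Sigma$ be the second moment matrix of $\theta_S=\rho^{|S|/2}F_S$. The Gaussian entropy bound gives $2I\le E\log\det(I+\sigma^{-2}\Sigma^{1/2}\Xi^\top\Xi\Sigma^{1/2})$. Now use concavity, $E\,\Xi^\top\Xi=nI$ and Hadamard's inequality.

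We also use Shannon's bound. If $\theta\in\mathbb R^D$ has differential entropy $h(\theta)$, every estimator satisfies
$$E|\hat\theta-\theta|^2\ge\frac D{2\pi e}\exp\Big[\frac2D\{h(\theta)-I(\theta;\text{data})\}\Big].\tag{A.6}$$

**The case $\beta<1/2$.** Take $c=2/\pi$. By Lemma 1(a), for large fixed $L$ the weights vanish above the band, and
$$s\sum_{\rm band}D_qw_q\ge\mathcal P(2/\pi)-\vartheta^L\rho^k>0 .$$
Let $G\in\mathcal H$ have independent coefficients $G_S\sim N(0,v_{|S|})$. Its variance $c_L$ at each vertex is at most $2/\pi$, by (2.2). Hence
$$f=\sqrt{\pi c_L/2}\ \operatorname{sign}G$$
defines a prior on $\mathcal M$. Write $f=G+J$. Then $EJ(z)G(z)=0$, so by Gaussian regression $J$ is uncorrelated with all the $G_S$.

Let $S_1,S_2,\dots$ be independent random sets in the band, with $P(S_i=S)=v_{|S|}/c_L$. The correlation function of $G$ is $\kappa(z,z')=E(zz')^{S_1}$. Sheppard's formula gives $EJ(z)J(z')=c_L(\arcsin\kappa-\kappa)$. Therefore
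$$EJ_S^2=c_L\sum_{i\ge3}b_i\,P(S_1\triangle\cdots\triangle S_i=S),$$
where the Taylor coefficients $b_i$ of the arcsine are nonnegative and summable.

Fix $i\ge3$ and condition on the sizes of $S_1,\dots,S_i$. The size of their symmetric difference has mean
$$\frac d2\Big\{1-\prod_{l\le i}\Big(1-\frac{2|S_l|}d\Big)\Big\}\sim k\sum_{l=0}^{i-1}(1-2\beta)^l ,$$
and the last sum exceeds one. The variance is $O(k)$, because the membership indicators have variances $O(k/d)$ and covariances $O(k/d^2)$. With $h_q=E\|J^{=q}\|_2^2$, we conclude that
$$\sum_qh_q\le1,\qquad \sum_{q\le k+L'}h_q\to0\quad\text{for every fixed }L'.\tag{A.7}$$

Put $\Delta=\sum_S\log(1+\rho^{|S|}EJ_S^2/s)$. The function $x\log(1+y/x)$ increases in $x$, so Lemma 1(a) gives
$$s\Delta\le\sum_{q>k}\rho^qh_q+\rho^k\sum_{i=0}^k\vartheta^i\log\{1+(\rho\vartheta)^{-i}h_{k-i}\}=o(\rho^k).$$
The last step uses (A.7) and dominated convergence.

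Fix an order $q$ in the band with $w_q>0$. Reveal $G-G^{=q}$, which is independent of $G^{=q}$, and subtract its contribution from the responses. What remains are data from $G^{=q}+J$. The chain rule and (A.5) give
$$2I(G^{=q};\text{data})\le D_q\log(1+\rho^qv_q/s)+\Delta .$$
By (A.6), the mean squared error in estimating $(\rho^{q/2}G_S)_{|S|=q}$ is at least
$$sD_qw_qe^{-\Delta/D_q}\ge sD_qw_q-s\Delta .$$
Sum over the band. By (A.7), the coefficients of $f$ and $G$ there differ by $\sum_{\rm band}\rho^qh_q=o(\rho^k)$ in weighted mean square. The triangle inequality then yields
$$\mathcal R_n\ge\mathcal P(2/\pi)-\vartheta^L\rho^k-o(\rho^k).$$
Letting $L\to\infty$ gives $\mathcal R_n\ge(1-o(1))\mathcal P(2/\pi)$.

**The case $\beta\ge1/2$.** We use a bound that holds for all $n$ and $d$.

**LEMMA 4.** *Let $\mathcal S$ be a family of $D\ge1$ sets that contains all sets of size below $q$ and none of size above $q$. With $\tau=s\rho^{-q}D$,*
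$$\mathcal R_n\ge sD\,e^{-5\sqrt\tau}.$$

PROOF. Let $G=\sum_{S\in\mathcal S}G_Sz^S$ have independent $N(0,v/D)$ coefficients, where $v=\sqrt\tau$. Take $f=\tanh G$.

The map $(G_S)_{\mathcal S}\mapsto(f_S)_{\mathcal S}$ is the gradient of the strictly convex function $E_z\log\cosh G$, so it is injective. Identify orthonormal eigenvectors of its Jacobian with polynomials $e_i$. Then $\sum_ie_i(z)^2=D$ at every vertex. By Jensen's inequality, the logarithm of the determinant is
$$\sum_i\log E_z(e_i^2\operatorname{sech}^2G)\ge-\sum_iE_z(e_i^2G^2)=-D\|G\|_2^2 .$$
Thus $\theta=(\rho^{|S|/2}f_S)_{\mathcal S}$ satisfies
$$2h(\theta)\ge\sum_{\mathcal S}\log(2\pi e\rho^{|S|}v/D)-2Dv .$$
Next, $E\|f\|_2^2\le v$. Since $|\tanh x-x|\le|x|^3/3$, we also have $E\|f-G\|_2^2\le2v^3$. Treating the sets inside and outside $\mathcal S$ separately in (A.5) gives
$$2I(\theta;\text{data})\le\sum_{\mathcal S}\log(\rho^{|S|}/s)+D\log\frac{\tau+v}D+\frac{2Dv^3}\tau .$$
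By (A.6), $\mathcal R_n\ge sD\exp(-2v-\tau/v-2v^3/\tau)$, which is the claim. ∎

Take all sets of size at most $q=k-L$. Then $\tau\le\rho^L$. By Lemma 1(b), letting $L\to\infty$ gives $\mathcal R_n\ge(1-o(1))\mathcal P(2/\pi)$.

**Linear smoothers.** We use the quadratic hull argument of Donoho, Liu and MacGibbon (1990), with $c=1$. The risk of a linear estimator is a constant plus a quadratic form in $(f_S)$. Average it over the functions $x^S\in\mathcal M$, with probabilities $v_{|S|}$. The result equals its average under independent $f_S\sim N(0,v_{|S|})$.

That average is at least the Gaussian Bayes risk. Restricting to sets with $v_{|S|}>0$, convexity bounds the Bayes risk by
$$E\operatorname{tr}(\Sigma^{-1}+\sigma^{-2}\Xi^\top\Xi)^{-1}\ge\operatorname{tr}(\Sigma^{-1}+s^{-1}I)^{-1}=s\sum_qD_qw_q=\mathcal P(1).$$
Together with Section A.4, this completes the proof of Theorem 1(b).

### A.6. Proof of Theorem 1(a) and (c)

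If $\beta\ge1/2$, Lemma 1(b) gives $\mathcal P(1)\sim\mathcal P(2/\pi)$. In this case $\tau_k\le1$ implies $\liminf d^{-1}\log n\ge\log(2/\sqrt\rho)$.

If $\beta<1/2$, let $\lambda$ be the minimizer for $c=1$. Then
$$\mathcal P(1)-\mathcal P(2/\pi)\ge(1-2/\pi)\lambda^2\asymp\mathcal P(1).$$
In this case (2.3) and Stirling's formula give
$$d^{-1}\log n\to-\beta\log\beta-(1-\beta)\log(1-\beta)+\beta\log(1/\rho)<\log(2/\sqrt\rho).$$
Every subsequence has a further subsequence of one of these two types, so (c) follows.

For (a), sufficiency follows from (A.4) and $\mathcal P(1)\le2\rho^k\to0$. Conversely, suppose that $d\ge n^a$ along a subsequence, with $a>0$. For large $n$, the first $n$ sets in order of size have size at most $q_0=\lfloor1/a\rfloor+1$. Lemma 4 then gives $\mathcal R_n\ge\sigma^2\exp(-5\sigma\rho^{-q_0/2})$, a positive constant. ∎

## REFERENCES

CHEN, S., DE DIOS PONT, J., HSIEH, J.-T., HUANG, H.-Y., LANGE, J. and LI, J. (2024). Predicting quantum channels over general product distributions. arXiv:2409.03684.

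DE, A. and SERVEDIO, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proc. 46th STOC*. arXiv:1311.7178.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

ESKENAZIS, A. and IVANISVILI, P. (2022). Learning low-degree functions from a logarithmic number of random queries. In *Proc. 54th STOC*. arXiv:2109.10162.

ESKENAZIS, A., IVANISVILI, P. and STRECK, L. (2023). Low-degree learning and the metric entropy of polynomials. *Discrete Anal.* 2023:17.

GIORDANO, F., LAHIRI, S. N. and PARRELLA, M. L. (2020). GRID: A variable selection and structure discovery method for high dimensional nonparametric regression. *Ann. Statist.* **48** 1848–1874.

GOWERS, W. T. (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.* **166** 897–946.

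HERRY, R., MALICET, D. and POLY, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

KHOT, S., KINDLER, G., MOSSEL, E. and O'DONNELL, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* **37** 319–357.

LEDOUX, M. (2012). Chaos of a Markov operator and the fourth moment condition. *Ann. Probab.* **40** 2439–2459.

LINIAL, N., MANSOUR, Y. and NISAN, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM* **40** 607–620.

LU, W., DING, J., ZHANG, H. and LIN, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.

MCLEISH, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2** 620–628.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

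PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

TROPP, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII* 173–202. Birkhäuser.

VAN VLECK, J. H. and MIDDLETON, D. (1966). The spectrum of clipped noise. *Proc. IEEE* **54** 2–19.
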